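\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\G{\mathcal{G}}
\def\D{\mathcal{D}}
\def\one{\mathbf{1}}
\def\del{\backslash}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{\bf The Size of the Graver Basis, Branch-Width,
and Nonconvex Integer Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an integer matrix with at most $N$ circuits, and in
particular one whose Graver basis has at most $N$ elements, has
branch-width at most $(\log N)^{1+o(1)}$. The exponent $1$ is best
possible.

It follows that when the Graver basis is given, and the matrix and the
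ranges of the variables are written in unary, every separable function,
convex or not, can be minimized in quasi-polynomial time. The same holds
for quadratics of any signature whose matrix is diagonal plus a term of
fixed rank with unary factors. For general separable functions, the
exponent $(\log N)^{1+o(1)}$ in the running time is optimal up to the
$o(1)$, assuming the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

The subject of this article is the nonlinear integer program
\begin{equation}\label{IP}
\min\{f(x)\ :\ x\in\Z^n,\ Ax=b,\ l\le x\le u\},
\end{equation}
where $A$ is an integer matrix and $b,l,u$ are integer vectors. The
{\em Graver basis} $\G(A)$ consists of the nonzero integer vectors in
$\ker A$ that are not a sum of two such vectors from a common orthant.

When $\G(A)$ is part of the input, (\ref{IP}) is solvable in polynomial
time for concave functions of a fixed number of linear forms
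\cite{DHORW} and for separable convex functions \cite{HOW}. Lee, Onn,
Romanchuk and Weismantel \cite{LORW} added the quadratics in the dual
quadratic Graver cone, and determined from the matroid of $A$ when this
cone contains a nonconvex separable function. Each of these results
restricts the curvature of $f$. Here we ask what a small Graver basis
gives without such a restriction.

We first record two limits on the answer. Put $U:=\max_i(u_i-l_i)$.

\begin{proposition}\label{Hard}
Let $A$ be totally unimodular, let $\G(A)$ be given, and let
$N:=|\G(A)|$. Problem (\ref{IP}) is NP-hard for separable concave
quadratics with binary encoded data. Under the Exponential Time
Hypothesis, for separable functions given by tables, it cannot be solved
in time $\phi(N)(nU)^{o(\log N/\log\log N)}$ for any function $\phi$.
\end{proposition}

\begin{proof}
The Graver basis of $A=(1\,\cdots\,1)$ consists of the differences of
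unit vectors. With $l=0$, the minimum of $\sum x_i(u_i-x_i)$ is zero
exactly when $b$ is a sum of some of the $u_i$. This proves the first claim.

In partitioned subgraph isomorphism, each vertex of a pattern with $k$
edges is to be mapped into its own class of a host graph on
$\{1,\dots,\nu\}$, so that edges go to edges. Under the hypothesis this
cannot be done in time $\phi(k)\nu^{o(k/\log k)}$ \cite{Marx}. Label host
vertex $i$ by $i+2\nu i^2$, so that a nonzero difference of labels
determines both labels. Take a variable $x_v$ for each nonisolated
pattern vertex and a variable $x_{vw}=x_v-x_w$ for each pattern edge.
Charge $1$ for each variable that does not encode an allowed vertex or
edge. The matrix is totally unimodular and $n\le3k$, so $N\le3^{3k}$,
while $U=O(\nu^3)$. The minimum is zero exactly when the map exists.
\end{proof}

We will nearly match the second limit. The {\em circuits} of $A$ are the
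minimal nonempty supports of vectors in $\ker A$. Each supports an element
of $\G(A)$. Our main result, proved in Section 5, says that having few
circuits forces a decomposition along separations of very small order.

\begin{theorem}\label{Main}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
the matroid of every real matrix with at most $N\ge2$ circuits has
branch-width at most $C_\varepsilon(\log N)^{1+\varepsilon}$. In
particular, this holds for every integer matrix $A$ with $|\G(A)|\le N$.
\end{theorem}

The closest published results that we know of bound width in terms of
the {\em length} of circuits. Seymour's method of contracting a longest
circuit gives a bound quadratic in that length \cite{DKO}. Linear bounds
for graphic and cographic matroids are discussed and proved in
\cite{BJS}, and matrices whose Graver elements have bounded norm are
characterized in \cite{BKKPS}. Theorem \ref{Main} allows circuits of any
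length and entries of any size.

In Section 2 we pass from a matroid of large branch-width to a sparse
minor of polynomial size. In Section 3 we construct random connected
restrictions of such a minor. In Section 4 we study how circuits of a
contraction lift to circuits of the matroid. In Section 5 we combine
these tools to remove elements in a way that reduces the number of
circuits at a rate almost exponential in the connectivity lost.

In the final Section 6 we show that the exponent in Theorem \ref{Main}
cannot be less than $1$, and deduce the following algorithm.

\begin{theorem}\label{Algorithm}
Let $f(x)=\sum_if_i(x_i)+g(Wx)$, with the $f_i$ given by integer tables,
$W\in\Z^{d\times n}$, and $g$ given by an integer valued oracle. Let
$\Delta$ bound the absolute values of the entries of $A$ and $W$, and let
$N:=2+|\G(A)|$. For every fixed $\varepsilon>0$, problem (\ref{IP}) can be
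solved, and its feasible points counted, in time
$$(2+nU\Delta)^{O(d+(\log N)^{1+\varepsilon})}$$
times a polynomial in the length of the data and of the oracle values.
\end{theorem}

This covers every quadratic with matrix ${\rm Diag}(v)+W^{\sf T}RW$, with
no sign condition on $v$ or $R$. We do not prove the bound $O(\log N)$ in
Theorem \ref{Main}, and our constants $C_\varepsilon$ are not explicit.

\section{Sparse minors and small sets}

Our matroid terminology follows \cite{Oxl}. Every matroid $M$ here is
given by a subspace $L\subseteq\R^E$, initially $\ker A$. We call the
vectors of $L$ {\em cycles}, and identify a circuit with a cycle
supported on it. The deletion $M\del X$ keeps the cycles that vanish on
$X$, and the contraction $M/X$ forgets the coordinates in $X$. Neither
increases the number of circuits.

Each element is a linear functional on $L$, and $\spn X$ denotes the span
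of a set of functionals. A set is {\em coindependent} if its functionals
are linearly independent. The {\em connectivity} of $X\subseteq E$ is
$$\lambda(X):=r(X)+r(E-X)-r(E)=\dim\spn X+\dim\spn{E-X}-\dim L .$$
It also equals the dimension of the projection of $L$ on $X$ minus the
dimension of the space of cycles supported in $X$. It is symmetric and
submodular, and does not increase in minors. The {\em branch-width} is
the least $w$ for which some tree of maximum degree three with leaf set
$E$ has $\lambda\le w$ on the bipartition given by each edge.

For disjoint $S,T$ let
$\kappa(S,T):=\min\{\lambda(X):S\subseteq X\subseteq E-T\}$. By Tutte's
linking theorem, some minor on $S\cup T$ has $\lambda(S)=\kappa(S,T)$.
A set $Z$ is {\em well-linked} if
$\lambda(X)\ge\min\{|Z\cap X|,|Z-X|\}$ for all $X$. If the branch-width
exceeds $k\ge2$, there is a well-linked set of size $k$ \cite{OS}.

Until the end of Section 5, $k$ is a large even integer, and $Z$ is a
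well-linked set of $k$ {\em terminals} in the original matroid. The first
lemma uses a tensor dimension count in the spirit of \cite{KW}.

\begin{lemma}\label{Size}
The set $Z$ is well-linked in some minor with at most $2k^4$ elements.
\end{lemma}

\begin{proof}
Take a minimal minor in which $Z$ is well-linked. Scale its coordinates by
generic positive numbers, and let $\Pi$ be the orthogonal projection onto
the cycle space. For $f\notin Z$ let $v_f\in\R^Z$ be row $f$ of $\Pi$,
restricted to $Z$.

We claim that $\{v_f:f\in F\}$ has rank $\kappa(F,Z)$. The block
$\Pi[X,E-X]$ has rank $\lambda(X)$, which gives the upper bound. Letting
the scale of a coordinate tend to $0$ or $\infty$ realizes its contraction
or deletion in the limit. So Tutte's theorem and semicontinuity of rank
give equality for some scaling, and hence for generic ones.

Put $g(X):=\lambda(X)+|X\cap Z|$ and $\nu(F):=\min_{X\supseteq F}g(X)$.
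Both are submodular, and $\nu(F)=\kappa(F,Z)$ when $F\cap Z=\emptyset$.
Fix $f\notin Z$. By minimality there are partitions $(X_1,X_2)$ and
$(Y_1,Y_2)$ of $E-f$ that violate well-linkedness in $M\del f$ and in
$M/f$, respectively. Then neither $X_i$ spans $f$, and both $Y_j$ do.
Moreover, each $X_i+f$ and $Y_j+f$ minimizes $\lambda$ among sets with the
same terminals, and so minimizes $g$ among its supersets.

For $F=X_i\cap Y_j$, submodularity now gives
$\nu(F+f)=g(F+f)=g(F)+1>\nu(F)$. Hence $v_f$ is outside the span of the
vectors indexed by $F-Z$. The four sets $F$ cover $E-f$. So a product of
four linear forms is nonzero at $v_f$ and zero at all the other vectors.
These quartics are linearly independent, and thus $|E-Z|\le k^4$.
\end{proof}

For weights $p$ on pairs of terminals, $p[X]$ denotes the total weight of
the pairs separated by $X$.

\begin{lemma}\label{Matching}
Let a matroid on $Z$ have a bipartition $(S,T)$ with
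$\lambda(S)=|S|=|T|$. Then some fractional perfect matching $p$ between
$S$ and $T$ satisfies $p[X]\le O(\log^2k)\lambda(X)$ for all $X$.
\end{lemma}

\begin{proof}
We first show that every union $Y$ of atoms of the Venn diagram of
$X_1,X_2,\dots$ has $\lambda(Y)\le2s$, where $s:=\sum\lambda(X_i)$. We
replace an almost invariant subspace by an invariant one, an idea going
back to \cite{BL}.

Use the metric $\delta(L,L'):=\dim(L+L')-\dim(L\cap L')$. Changing signs
on $X$ moves $L$ by $2\lambda(X)$. So $\delta(L,\pi L)\le2s$ for every
$\pi$ in the group generated by the sign changes on the $X_i$. The
average of $\delta(L',\pi L)$ over the group is submodular on the lattice
of subspaces $L'$. It therefore has a unique largest minimizer $L'$,
which is invariant and satisfies $\delta(L',L)\le2s$. An invariant
subspace is a direct sum over the atoms, so it is fixed by the sign change
on $Y$. This gives $2\lambda(Y)\le4s$.

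By linear programming duality, it suffices to do the following. Given
$y_X\ge0$ with $\sum y_X\lambda(X)\le1$, find a perfect matching of length
$O(\log^2k)$, where the distance between two terminals is the sum of $y_X$
over the sets separating them.

Let each $X$ arrive in a Poisson process of rate $y_X$, and consider the
atoms at the times $t=2^i$ in $[2^{-7},k]$. With probability $1-o(1)$, the
atoms at each such time have diameter at most $3(\ln k)/t$. Match as many
pairs as possible within atoms, going from the latest time to the
earliest. Since $S$ and $T$ are bases,
$|Y\cap S|-|Y\cap T|\le\lambda(Y)$ for all $Y$. So the expected number of
pairs still missing after time $t$ is treated is at most $2t$. Each time
thus contributes $O(\log k)$ to the expected bound on the length, and with
probability at least $63/64$ no pair is missing at the end. Markov's
inequality gives the matching.
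\end{proof}

Call a set {\em big} if it contains more than $2k/3$ terminals. A minor
{\em has order} $\theta$ if every bipartition of its ground set with
$\lambda<\theta$ has a big side. The next proof is the entropy version of
the cut-matching game \cite{KKOV}; see \cite{CC} for such games in degree
reduction for graphs.

\begin{lemma}\label{Sparse}
There is a minor of order $\theta_0=\Omega(k/\log^3k)$ with at most $2k^4$
elements, whose ground set is a union of $h=O(\log k)$ coindependent sets.
\end{lemma}

\begin{proof}
Start from the minor of Lemma \ref{Size}. We construct minors $M_j$ on $Z$
and fractional matchings $p_j$. As long as some $X\subseteq Z$ with
$k/3\le|X|\le k/2$ has $\sum_jp_j[X]\le k/100$, choose a bisection $(S,T)$
with $X\subseteq S$. Take the next minor from Tutte's theorem and the next
matching from Lemma \ref{Matching}.

To count the rounds, give each terminal $z$ a distribution $P_z$ on $Z$,
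initially concentrated at $z$. In a round with matching $p$, replace it by
$\sum_tp_{zt}(P_z+P_t)/2$. When $X$ is chosen we have
$$\sum_{z\in X}P_z(Z-X)=\sum_{t\notin X}P_t(X)\le k/200 .$$
So the $p$-weighted sum of the total variation distances between $P_z$ and
$P_t$ is at least $k/4$. By concavity and Pinsker's inequality, the sum of
the entropies grows by $\Omega(k)$. It never exceeds $k\log k$, so there
are $O(\log k)$ rounds.

Obtain each $M_j$ by deleting a coindependent set and contracting the
other nonterminals. Now contract the elements that are contracted for
every $j$. What remains is covered by the deleted sets and the two halves
of a bisection of $Z$, which are coindependent too. Every $M_j$ is a minor
of the result. If neither side of $X$ is big, then
$k/100<\sum_jp_j[X]\le O(\log^3k)\lambda(X)$.
\end{proof}

Let $M$ have order $\theta$. Call $X$ {\em small} if $\lambda(X)<\theta$
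and $E-X$ is big. Counting terminals shows that a set with
$\lambda<\theta$ that lies in a union of two small sets is small. Let
$\rho(X)$ be the least connectivity of a small superset of $X$, or
$\theta$ if there is none. By submodularity, $\rho$ is a matroid rank
function. It is the tangle rank of \cite{GGRW}. From now on, the
{\em rank} of a set of elements means $\rho$.

\begin{lemma}\label{Giant}
Let $M'$ arise from $M$ by deleting or contracting each element of a set
$Y$, where $j:=\rho(Y)<\theta$. Then $M'$ has order $\theta-j$, and
$$\rho_{M'}(F)\le\rho_M(F)\le\rho_M(F\cup Y)\le\rho_{M'}(F)+j
\qquad(F\subseteq E-Y).$$
Moreover $M'$ has a big component $K$, and $\rho_M(E-K)=j$.
\end{lemma}

\begin{proof}
Let $Y^+\supseteq Y$ be small with $\lambda(Y^+)=j$. The cycle space of
any minor on $E-Y^+$ lies between those of $M\del Y^+$ and $M/Y^+$, whose
dimensions differ by $j$. Computing the connectivity of $E-Y^+-X$ by
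projections and supports gives
\begin{equation}\label{Union}
\lambda_M(X\cup Y^+)\le\lambda_{M'}(X)+j .
\end{equation}
Let $(X,X')$ be a bipartition of $M'$ with $\lambda<\theta-j$. The sets
$X\cup Y^+$ and $X'\cup Y^+$ are not both small. If the second is big,
then $X-Y^+$ is small, so $X\cup Y^+$ is small and $X'$ is big. This proves
the claim on the order and, with (\ref{Union}), the inequalities. If all
components of $M'$ were small then so would be their union, which is
impossible. Finally, apply (\ref{Union}) to $X=E-Y-K$.
\end{proof}

We call $K$ the {\em giant} of $M'$. The lemma applies again with $K$ in
place of $M'$.

\section{Random connected restrictions}

Fix $0<\eta<1/10$ and put $\tau:=k^\eta$. Implied constants may depend on
$\eta$, and $k$ is large in terms of $\eta$. All matroids until the end of
Section 5 are minors of the matroid of Lemma \ref{Sparse}.

\begin{lemma}\label{World}
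Let $K$ be connected of order at least $\theta_0/4$, with all but at most
$a$ elements covered by $h$ coindependent sets. There are a random basis
$B$, a random set $\Omega\supseteq B$, and a component $\Omega_0$ of
$K|\Omega$, such that
\begin{enumerate}
\item[(a)] $\Pr[F\subseteq\Omega]\le2^{\,1-(\rho(F)-a)/\tau^{2/3}}$ for
every set $F$;
\item[(b)] $\Pr[v\in\Omega_0\mid B]=1-o(1)$, uniformly in $B$ and in the
element $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Swap rounding \cite{CVZ} turns a convex combination of bases of a matroid
into a random basis with the same marginals that satisfies Chernoff
bounds. Applied to the dual of $K$, it gives a random $B$ such that every
set $F_0$ of covered elements has $|F_0-B|\ge|F_0|/2h$, except with
probability $\exp(-|F_0|/8h)$.

Fix $B$. Let $\Gamma$ be the graph that joins each element outside $B$ to
the other elements of its fundamental circuit. For $\Omega\supseteq B$,
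the components of $K|\Omega$ are those of $\Gamma[\Omega]$. Let
$\partial X$ be the set of neighbors of $X$ outside $X$, so that
$\lambda(X)\le|\partial X|$. Choose the constants
$j:=\lceil20/\eta\rceil$, $p:=\eta/200$ and $q:=\lceil p^{-j-2}\rceil$.
Call $X$ {\em thin} if it is small and $|\partial X|\le q$.

{\em Step 1: thin sets.} Let $Y$ be a smallest set such that all
components of $\Gamma-Y$ are thin. Then $|Y|\ge\theta_0/4$, since otherwise
both $Y$ and its complement would be small. We claim that every thin $X$
has $|X\cap Y|\le q^2+q$.

While some component $J$ of $\Gamma-Y$ has
$|\partial J\cap X|<|\partial X\cap J|$, remove $J\cup\partial J$ from $X$.
This decreases $|\partial X|$ and loses at most $q$ vertices of $Y$, and
it happens at most $q$ times. Afterwards, replacing $Y$ by
$(Y-X)\cup\partial X$ leaves all components thin. Indeed, each lies in
$X$, or lies in an old component $J$ and has its neighbors in
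$(\partial J-X)\cup(\partial X\cap J)$. So now $|X\cap Y|\le q$, which
proves the claim.

{\em Step 2: bundles.} Group the components of $\Gamma-Y$ with equal
neighborhoods into {\em parts}. Each part $J$ is thin. Label each of its
vertices by its set of neighbors in $\partial J$. For all disjoint
$S,T\subseteq\partial J$, record the largest number, capped at $q+1$, of
disjoint paths in $J$ from neighbors of $S$ to neighbors of $T$.

Graphs with vertex labels from a finite set are well-quasi-ordered by
label preserving minors \cite{RS}. So $J$ has such a minor with $O(1)$
vertices and the same record. Enlarge its branch sets to connected sets
that partition the components they meet. These sets and the singletons of
$Y$ are the {\em nodes} of a graph $\Gamma'$, with adjacency inherited from
$\Gamma$. The remaining components of $J$ form one {\em spare set}. Nodes
and spare sets are called {\em bundles}. Each bundle has rank at most $q$.

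Suppose that at most $q$ nodes separate $\Gamma'$. Menger's theorem in
each part gives at most $q$ vertices that separate $Y$ in $\Gamma$ in the
same way. By Step 1, after removing any $q$ or fewer nodes from $\Gamma'$,
one {\em main} component contains all but $q^2+2q$ vertices of $Y$.

Call a connected set of nodes {\em large} if it has more than $q^2+2q$
vertices of $Y$. We have the following three facts.
\begin{itemize}
\item Any two large sets are joined by $q$ disjoint paths, by Menger's
theorem.
\item Every connected set avoiding $Y$ has $O(1)$ nodes. So every node of
a main component lies in a large set of $O(1)$ nodes within that
component.
\item There is a constant such that every node $v$ of greater degree,
called a {\em hub}, has a neighbor in the main component of $\Gamma'-S$
whenever $v\in S$ and $|S|\le q$.
\end{itemize}
For the third fact, nodes outside $Y$ have bounded degree. If $v\in Y$ has
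no such neighbor, then each part adjacent to $v$ meets $S$ or has its
whole neighborhood outside the main component. There are only $O(1)$ such
parts.

{\em Step 3: percolation.} Let each bundle fail independently with
probability $\tau^{-1/4}$. Call the large components of live nodes
{\em clusters}. Note that $\tau^{-j/4}\le k^{-5}$.

With probability $1-o(1)$, every hub $v$ is adjacent to a cluster. To see
this, start with $S=\{v\}$. Examine, one node at a time, a large set of
bounded size that is adjacent to $v$ and lies in the main component of
$\Gamma'-S$. At the first failure, add the failed node to $S$ and try
again. The probability of $j$ unsuccessful attempts is $O(k^{-5})$.

Also with probability $1-o(1)$, every path avoiding hubs and clusters has
at most $j$ failed nodes. Its live stretches have bounded length, so
otherwise one of the $O(k^4)$ paths of bounded length that avoid hubs
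would have more than $j$ failed nodes.

Assume both events. We now merge the clusters in rounds, following the
layering idea of \cite{CGK}. In each of $\lceil20\log_2k\rceil$ rounds,
revive each failed bundle independently with probability $p$. Consider
the live components that contain clusters, and suppose there are at least
two. From a cluster in one of them take $q$ disjoint paths to a cluster in
another. Assign each cluster node to its live component, and each other
hub to that of an adjacent cluster.

On each path, take the first two consecutive assigned nodes with different
assignments. The subpath between them has at most $j+2$ failed nodes, and
reviving these merges our component with another. So the component merges
with probability at least $1-(1-p^{j+2})^q>1/2$. The expected number of
components thus drops by a factor $3/4$ in each round until one remains.
With probability $1-o(1)$, all clusters end in one component.

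Let $\Omega$ be the union of $B$ and the live bundles. Let $\Omega_0$ be
the component containing all clusters, or an arbitrary one if there is
none. A given element is joined to a cluster as soon as $O(1)$ specified
bundles are initially alive. This proves (b).

For (a), take a $\rho$-independent set $F_0\subseteq F$ of at least
$\rho(F)-a$ covered elements. If $|F_0-B|\ge|F_0|/2h$, then
$F\subseteq\Omega$ requires at least $|F_0|/2hq$ specified bundles to be
alive at the end. The bundles end up failed independently, each with
probability at least $\tau^{-1/2}$. Since $h=O(\log k)$, (a) follows.
\end{proof}

Property (a) is a spreadness condition of the kind used in \cite{ALWZ}.
The next lemma converts it into a reduction in the size of any set family.

\begin{lemma}\label{Guard}
Let $\D$ be a family of subsets of $E$, where $|E|\le2k^4$, and let
$s\ge\tau$. Let $\emptyset\ne T\subseteq Y\subseteq E$ be random sets such
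that
$$\Pr[F\subseteq Y\mbox{ and }|F\cap T|\ge|T|/100]\le2^{-s}$$
for every fixed $F$. Then there are an outcome $(T,Y)$ and a set
$Q\subseteq E-Y$ with $|Q|\le s$ such that at most
$2^{-s/\log^2k}|\D|$ members $D$ of $\D$ satisfy $D\cap Q=\emptyset$ and
$|D\cap T|\ge|T|/50$.
\end{lemma}

\begin{proof}
Put $\beta:=s/\log^2k$. For each outcome start with $Q=\emptyset$, and let
$\D'$ consist of the members satisfying the two conditions. While
$|\D'|>2^{-\beta}|\D|$ and some element outside $Y$ lies in at least
$1/400$ of the members of $\D'$, add that element to $Q$. This stops after
$O(\beta)\le s$ steps.

Suppose that $|\D'|>2^{-\beta}|\D|$ at the end, for every outcome. Then
all elements outside $Y$ have frequency less than $1/400$ in $\D'$, while
at least $|T|/100$ elements of $T$ have frequency at least $1/100$.

Independently of $(T,Y)$, draw $t=O(\log k)$ uniform members of $\D$, and
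let $F$ consist of the elements in at least $t/200$ of them. They all lie
in $\D'$ with probability at least $2^{-\beta t}$. Given this, and for a
suitable $t$, Chernoff's bound shows that the event in the hypothesis
holds with probability at least $1/2$. Hence $s\le\beta t+1$, a
contradiction.
\end{proof}

\section{Ears and their lifts}

In this section $M$ has order $\theta$, and $e$ is a fixed element.
Let $X\ni e$ be a union of circuits with $M|X$ connected and
$\rho(X)<\theta/4$. An {\em ear} of $X$ is a circuit of $M/X$. Suppose that
$f,f'$ are in series in $M|X$, so that a relation $x_f=\alpha x_{f'}$ holds
on its cycles. An ear $y$ {\em splits} $f,f'$ if the relation fails on
$M|(X\cup y)$. It splits a set if it splits two of its elements.

\begin{definition}
A {\em gate} on $X$ is a series pair of $M|X$ that is split by some ear in
the giant $K$ of $M/X$. The ears in $K$ that split it {\em pass} the gate.
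A {\em lift} of such an ear $y$ is a circuit of $M$ that contains $e$ and
meets $K$ exactly in $y$.
\end{definition}

Every passing ear $y$ has a lift, since $M|(X\cup y)$ is connected. We
use two more consequences of connectivity.
\begin{itemize}
\item If $I$ is a circuit of a connected matroid, then each component of
the contraction by $I$ has a circuit that splits $I$.
\item Two nonzero functionals on the cycle space of a connected matroid
are both nonzero on some circuit. Indeed, appending them as coordinates
gives a connected matroid.
\end{itemize}

Now let $D\ni e$ be a circuit with $\rho(D)<\theta/4$, scaled to be the
vector $\one_D$, and let $K$ be the giant of $M/D$. A cycle of $M/D$
extends to a cycle $x$ of $M$, uniquely up to adding a multiple of
$\one_D$. The level sets of $x$ on $D$ are its {\em levels}. An ear $y$
with several levels gives one circuit through $e$ in $D\cup y$ for each
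level not containing $e$, obtained by making that level zero.

For $f\in D$, let $\psi_f:=x_f-x_e$, a functional on the cycles of $K$. For
$F\subseteq D$ put
\begin{equation}\label{Sigma}
\sigma(F):=\min\{\dim\spn{\psi_F,P}+\dim\spn{K-P}-\dim\spn K\ :\
P\mbox{ small in }K\}.
\end{equation}
The minimized quantity is $\lambda_K(P)$ plus the dimension of the span of
$\psi_F$ restricted to the cycles that vanish on $P$.

\begin{lemma}\label{Exposed}
The function $\sigma$ is a matroid rank function, with $\sigma(D)=\rho(D)$
and $\sigma(F)\le\rho(F)+1$. Deleting a set $Q\subseteq E-D$ with
$|Q|<\theta/4$ lowers $\sigma$ by at most $|Q|$. Any two elements of a
$\sigma$-independent set are split by an ear in $K$.
\end{lemma}

\begin{proof}
The minimized quantity is the connectivity of $K-P$ in the minor obtained
from $M|(D\cup K)$ by contracting $D-F-e$. So $\sigma(F)\le\rho(F+e)$. For
$F=D$ it equals $\lambda_M(K-P)$, so $\sigma(D)\ge\rho(D)$.

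The quantity is jointly submodular in $(F,P)$. Since $\rho(D)<\theta/4$,
the union and intersection of two minimizers are small. So $\sigma$ is
submodular. It is monotone with increments at most $1$, and
$\sigma(\emptyset)=0$.

The giant $K_1$ of $K\del Q$ has $\lambda_K(K_1)\le|Q|$. Adding $K-K_1$ to
a minimizer for $K_1$ increases the quantity by at most $|Q|$, by
(\ref{Union}). Finally, $P=\emptyset$ shows that the functionals of a
$\sigma$-independent set are linearly independent.
\end{proof}

Fix a set $O\subseteq D$ of at least $20$ {\em marks}, any two of which are
split by an ear in $K$. An ear $y$ of $D$ is {\em local} if one of its
levels, the {\em heavy} one, contains at least $9/10$ of the marks. In that
case, $u(y)\in\R^D$ is the restriction to $D$ of the extension that
vanishes on the heavy level.

\begin{lemma}\label{Linear}
If all ears of $D$ contained in a set $\Sigma$ are local, then $u$ extends
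to a linear map on the cycles of $(M/D)|\Sigma$.
\end{lemma}

\begin{proof}
Fix a basis of this matroid and extend $u$ linearly from the fundamental
circuits. Let $y$ be a circuit with at least two nonbasic elements. Add
basic elements to it until the cycle space has dimension two. The nonbasic
coordinates determine a cycle, so two of them are independent on this
space. Making each zero in turn gives two circuits that span $y$ and have
fewer nonbasic elements. The three heavy levels have a common mark, so $u$
respects the relation among the three circuits. Induction completes the
proof.
\end{proof}

Call an ear $y$ {\em good} if some circuit in $D\cup y$ contains $e$, $y$
and at least $|O|/20$ marks. Nonlocal ears are good. So are local ears
with some $u_f(y)\notin\{0,u_e(y)\}$. Hence an ear that is not good is local
and satisfies
\begin{equation}\label{Bad}
u(y)=t\one_S\quad\mbox{for some $t\in\R$ and some $S\ni e$}.
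\end{equation}

\begin{lemma}\label{Nonlocal}
Let $y$ be a nonlocal ear with $\rho(D\cup y)<\theta/4$. There is a gate on
$D$ or on $D\cup y$ such that every passing ear has a lift with at least
$|O|/20$ marks.
\end{lemma}

\begin{proof}
If $y\subseteq K$, take a gate on $D\cup y$ consisting of two elements of
$y$. A passing ear $v$ lies in two ears of $D$ within $y\cup v$ whose
difference is a nonzero multiple of $y$. They cannot both have a level with
more than $19/20$ of the marks, so one of them is good.

Otherwise $y$ is disjoint from $K$. Let $x$ extend $y$, and take as gate on
$D$ two marks at which $x$ differs from $x_e$. Let $v$ pass and not be
good. After scaling, $u(v)=\one_S$, where $S$ contains $e$, a gate element
$f$, and fewer than $|O|/20$ marks. Choose a mark $g\notin S$ with
$x_g\ne x_f$, and let $z$ be the extension of $v$ that equals $\one_S$ on
$D$. The cycle
$$(x_g-x_f)z+x-x_g\one_D$$
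vanishes at $f$ and $g$. These are independent conditions on the three
dimensional cycle space of $M|(D\cup y\cup v)$, so it is a circuit. It
contains $e$, $v$, and all marks outside $S$ and outside the level of $g$
in $x$. There are at least $|O|/20$ of these.
\end{proof}

The main lemma of this section treats the case where all available ears
are local.

\begin{lemma}\label{Gate}
Let $(M/D)|\Sigma$ be connected. Suppose that all ears in $\Sigma$ are
local, that some ear in $\Sigma$ has $u_e\ne0$, and that $D$ and all ears in
$\Sigma$ with $u\ne0$ have rank at most $a<\theta/12$. Let $H$ be the union
of the supports of the vectors $u(y)$ over the ears in $\Sigma$.

Among the ears in $\Sigma$ with $u_e\ne0$, choose $I_0$ so that the support
$S_0$ of $u(I_0)$ is maximal. Put $R:=D-S_0$, and let $K'$ be the giant of
$M/(D\cup I_0)$. Then one of the following holds.
\begin{enumerate}
\item[(i)] There is a gate on a set of rank at most $3a$ such that every
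passing ear has a lift that contains at least $|O|/20$ marks or contains
$H$.
\item[(ii)] No ear of $D\cup I_0$ in $K'$ splits $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first describe an exchange. Let $y,y'$ be disjoint local ears whose
union has a two dimensional cycle space in $M/D$. Suppose that
$u(y)=\one_S$ with $e\in S$, and that $u_e(y')\ne0$. Say that $y'$
{\em crosses} $y$ if $u_f(y')=0$ for some $f\in S$ and $u_g(y')\ne0$ for
some $g\notin S$. In that case let $z,z'$ be the extensions vanishing on
the heavy levels. The cycle $z+z'/z'_g-\one_D$ vanishes at $f$ and $g$, and
so is a circuit. It contains $e$, $y$, and at least $8/10$ of the marks.

Assume that (ii) fails. There are two cases.

{\em Case 1: some ear of $D\cup I_0$ in $\Sigma\cap K'$ splits $R$.} Its
component in $((M/D)|\Sigma)/I_0$ also has a circuit splitting $I_0$, and so
has a circuit $I$ splitting both. The set $D\cup I_0\cup I$ has rank at most
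$3a$. Take a gate on it consisting of two elements of $I$, and let $v$ pass.

The cycles of $(M/D)|(I_0\cup I\cup v)$ with a fixed nonzero restriction to
$v$ form an affine plane. Each element of $I_0\cup I$ vanishes on a line.
The intersection points of nonparallel lines, which we call vertices, are
the ears of $D$ containing $v$. If a vertex is good we are done. Otherwise
all vertices satisfy (\ref{Bad}), and $u$ is affine on the plane by Lemma
\ref{Linear}.

The gate elements give distinct lines $\ell,\ell'$ with direction $I_0$.
Since $I$ splits $R$, some $u_f$ with $f\in R$ is nonconstant. It is
constant in the direction $I_0$, so we may assume that it is nonzero on
$\ell$. By (\ref{Bad}), $u_e=u_f$ at every vertex of $\ell$. Since
$u_e(I_0)\ne0$, there is only one such vertex $y$, and so $y$ vanishes on
all of $I_0$. Write $u(y)=t\one_S$, with $f\in S$. If $I_0$ crosses $y$ we
are done. Otherwise $S\supsetneq S_0$.

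Since $I$ splits $I_0$, two elements of $I_0$ give nonparallel lines. They
pass through $y$ and meet $\ell'$ in distinct vertices $y_1,y_2$. Their
difference is a multiple of $I_0$, so $u_e(y_1)\ne u_e(y_2)$. By
(\ref{Bad}), both $u(y_i)$ are then supported in $S_0$. Choose $i$ with
$u_e(y_i)\ne t$. Now $y-y_i$ is an ear in $\Sigma$ with $u_e\ne0$, and
$u(y-y_i)$ has support $S$. This contradicts the choice of $I_0$.

{\em Case 2: no ear of $D\cup I_0$ in $\Sigma\cap K'$ splits $R$.} The set
$\Sigma':=\Sigma-K'$ consists of $I_0$ and some components of
$((M/D)|\Sigma)/I_0$, so it is connected in $M/D$. For $g\in H\cap R$, the
functional $u_g$ vanishes on the cycles in $I_0\cup(\Sigma\cap K')$, and so
is nonzero on those in $\Sigma'$. Hence some ear $y^g\subseteq\Sigma'$ has
$u_e\ne0$ and $u_g\ne0$. By maximality, $u(y^g)$ vanishes somewhere on $S_0$.

Take a gate on $D\cup I_0$ consisting of two elements of $R$, and let $v$
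pass. Apply the argument given for $\ell$ to the affine line of cycles in
$I_0\cup v$. Either we are done, or $v$ is itself an ear of $D$ with
$u(v)=\one_S$ and $S\supsetneq S_0$. If $H\subseteq S$, then $v\cup S$ is a
lift containing $H$.

Otherwise take $g\in H-S$. The sets $v$ and $\Sigma'-I_0$ lie in different
components of $M/(D\cup I_0)$, so $v\cup y^g$ has a two dimensional cycle
space in $M/D$. Thus $y^g$ crosses $v$. The resulting circuit is a lift,
because $y^g$ avoids $K'$.
\end{proof}

In alternative (ii), $D_1:=S_0\cup I_0$ is a circuit through $e$, the giant
of $M/D_1$ is $K'$, and $R$ is an ear of $D_1$. We will then move the marks
from $D$ to $D_1$, using the following lemma.

\begin{lemma}\label{Transfer}
Suppose that alternative (ii) holds, that $\Sigma\subseteq K$, and that $O$
is $\sigma$-independent. Then there is a $\rho_K$-independent set
$T_1\subseteq I_0$ of size at least $|O\cap R|-1$ with the following
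property. For every $Q$ disjoint from $D\cup I_0$ there is a set
$\Sigma_1\supseteq R$, disjoint from $K'\cup Q$ and connected in $M/D_1$,
such that among any $|Q|+2$ elements of $T_1$, two are split by an ear of
$D_1$ in $\Sigma_1$.
\end{lemma}

\begin{proof}
All functionals are on the cycle space of $K$. Scale $I_0$ to be
$\one_{I_0}$ and put $J:=K-I_0-K'$. The functionals vanishing on the cycle
$I_0$ form the hyperplane $\spn J\oplus\spn{K'}$. By (ii), the span $\Psi$
of the differences $\psi_f-\psi_g$, with $f,g\in R$, lies in $\spn J$.

Fix $o\in I_0$. For $t\in I_0$, let $\xi_t$ be the component of $x_t-x_o$ in
$\spn J$. For $F\subseteq I_0$ put
$$\mu(F):=\min_{P\subseteq J}\ \dim\spn{\xi_F,P}+\dim\spn{\Psi,J-P}
-\dim\spn J .$$
Like $\sigma$, this is a matroid rank function. We claim that
\begin{equation}\label{Edmonds}
\mu(F)+\rho_K(I_0-F)\ge|O\cap R|-1 .
\end{equation}

Suppose not. Let $P$ attain $\mu(F)$, and let the small set
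$P'\supseteq I_0-F$ attain $\rho_K(I_0-F)$. Put
$$A_1:=\spn{P'},\quad A_2:=\spn{K-P'},\quad B_1:=\spn{\Psi,J-P},\quad
B_2:=\spn{\xi_F,P,K',o}.$$
The four dimensions add up to $2\dim\spn K$ plus the left side of
(\ref{Edmonds}). The space $(A_1\cap B_1)+A_2+B_2$ contains $J$, $K'$ and
$o$, and so equals $\spn K$. Therefore
$\dim(A_1+B_1)+\dim(A_2\cap B_2)-\dim\spn K$ is at most the left side of
(\ref{Edmonds}).

Let $P'':=P'\cup(J-P)$. Then $A_1+B_1$ contains $\Psi$ and $P''$, and
$A_2\cap B_2$ contains $K-P''$. So $P''$ has connectivity less than $|O|$.
It lies in a union of two small sets, and hence is small. Using it in
(\ref{Sigma}) gives $\sigma(O\cap R)<|O\cap R|$, a contradiction.

By (\ref{Edmonds}) and the matroid intersection theorem, some $T_1$ of the
required size is independent for both $\mu$ and $\rho_K$. Given $Q$, let
$J_1$ be the union of the components of $(K/I_0)|(J-Q)$ that contain an ear
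splitting $R$, and let $P$ be the union of the others. Then
$\Sigma_1:=R\cup J_1$ is connected in $M/D_1$, and $\Psi\subseteq\spn{J-P}$.

Suppose that no ear in $\Sigma_1$ splits $F\subseteq T_1$. Then the
differences of the $\xi_t$, $t\in F$, lie in $\spn{J-J_1}$. The spaces
$\spn{J-J_1}$ and $\spn{J-P}$ span $\spn J$ and meet in $\spn{Q\cap J}$.
Hence $|F|=\mu(F)\le|Q|+1$.
\end{proof}

\section{Counting circuits}

\begin{definition}
A {\em state} is a connected matroid $M$ with an order
$\theta\ge\theta_0/4$ and an element $e$, such that $E-e$ is a union of $h$
coindependent sets, and $\{e\}$ is the only small set that contains $e$ and
has $\lambda\le1$. We write $\gamma(M,e)$ for the number of circuits through
$e$.

A {\em move of cost} $a$ leads to a state $(M',e')$ of order $\theta-a$,
where $M'$ is a minor of $M$ obtained by removing a set of rank at most $a$.
We require that for each circuit $D'\ni e'$ of $M'$, some circuit of $M$
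through $e$ agrees with $D'$ on $E(M')-e'$. The move is {\em efficient} if
$1\le a\le\theta_0/4$ and $\gamma(M',e')\le2^{-a/\tau^3}\gamma(M,e)$.
\end{definition}

No move increases $\gamma$. By Lemma \ref{Giant}, moves compose and their
costs add. We make moves only from states of order at least $\theta_0/2$,
and all moves constructed below have cost $o(\theta_0)$.

\begin{lemma}\label{Move}
A gate on $X$ in $M\del Q$ gives a move of cost $\rho(X)+O(h(|Q|+1))$ in
which each circuit through $e'$ agrees with a passing ear on $E(M')-e'$.
Also, for every $f\ne e$, there is a move of cost $O(h)$ with
$\gamma(M',e')\le\gamma(M\del f,e)$.
\end{lemma}

\begin{proof}
Let the gate be $f,f'$, with giant $K$. Choose a basis $B$ of $M|X$ that
avoids $f'$, and so contains $f$. Restrict to $B\cup K$, contract $B-f$, and
put $e':=f$. This appends the coordinate $x_f-\alpha x_{f'}$ to $K$. The
result is connected, and its circuits through $e'$ are the passing ears
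with $e'$ added.

We can restore the condition on small sets at cost $1$. Take a maximal
small $F\ni e'$ with $\lambda(F)=1$, and a circuit $D\ni e'$ not contained
in $F$. Delete $F-D$ and contract $(D\cap F)-e'$. This replaces one side of
a $2$-sum by $e'$, and preserves coindependence outside $F$.

When the condition holds, deleting or contracting one other element leaves
$e'$ in the giant, since the complement of the giant is small with
$\lambda\le1$. For the second move we therefore start from the giant of
$M\del f$, with $Q=\{f\}$ and $e'=e$.

Finally, deleting $Q$ forces at most $|Q|$ elements out of each of the $h$
coindependent sets. Contract these exceptional elements one at a time. After
each contraction, pass to the giant and restore the condition on small sets.
\end{proof}

For $m\ge\tau^2$, call a state {\em $m$-rich} if there is a random circuit
$C\ni e$, always of rank $m$, with
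$$\Pr[F\subseteq C]\le2^{-m/\tau}\quad\mbox{whenever }\rho(F)\ge m/1000 .$$
Such a state has $\gamma(M,e)\ge2^{m/\tau}$.

Lemma \ref{World} gives the following {\em richness test}. Let $K$ be the
giant of $(M\del Q)/X$, let $Y\supseteq X\cup Q$ have rank at most
$\theta_0/4$, and draw $\Omega$ in $K$. Suppose that with probability at
least $1/10$, the set $Y\cup\Omega$ contains a circuit through $e$ of rank at
least
$$m_0:=\max\{\tau^2,\,10^4(\rho(Y)+h|Q|+1)\}.$$
Then the state is $m$-rich for some $m\ge m_0$.

Indeed, condition on a value $m$ of this rank that has probability at least
$1/10k$. Let $F\subseteq Y\cup K$ have rank at least $m/1000$. Lemma
\ref{Giant} gives $\rho_K(F-Y)-h|Q|-1\ge m/2000$, and Lemma \ref{World}(a)
gives the required bound.

\begin{lemma}\label{Poor}
A state that is not $m$-rich for any $m$ has an efficient move.
\end{lemma}

\begin{proof}
Draw $\Omega$ in $M$ itself. With probability $1-o(1)$ it contains a circuit
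through $e$. By the richness test, some circuit $C\ni e$ has rank less than
$\tau^2$. The giant $K$ of $M/C$ has $\lambda(K)\ge2$, by the definition of
a state. So the functionals $\psi_f$ span a space of dimension at least two,
and there is a gate $f,f'$ on $C$ that avoids $e$.

If $f$ or $f'$ lies in at least a third of the circuits through $e$, delete
it. Otherwise use the gate: a lift of $y$ within $C\cup y$ omits only one
level, and so contains $f$ or $f'$. Either way $\gamma$ drops by a factor
$2/3$ at cost $O(\tau^2)$.
\end{proof}

Now let $m$ be largest such that the state is $m$-rich, and assume that
$m<\theta_0/\tau$. We call $m$ the {\em scale} of the state, and put
$\Lambda:=m\log^2k$.

In each outcome $C$, choose a $\sigma$-basis $T$, which has size $m$. By
Lemma \ref{Exposed}, Lemma \ref{Guard} applies with $Y=C$, $s=m/\tau$, and
$\D$ the circuits through $e$. Fix the resulting $C$, $T$ and $Q$. In
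$M\del Q$, choose a $\sigma$-independent set $O\subseteq T$ of at least
$0.9m$ marks, and let $K$ be the giant of $(M\del Q)/C$. By the choice of $Q$
and Lemma \ref{Move}, we have the following.
\begin{quote}
$(*)$ Suppose that a gate in $M\del Q$, on a set of rank $O(\Lambda)$, is
such that every passing ear has a lift with at least $|O|/20$ marks. Then
there is an efficient move.
\end{quote}

\begin{lemma}\label{Rich}
If there is no efficient move, then every ear of $C$ in $K$ of rank at most
$\Lambda$ is local and has $u_e=0$.
\end{lemma}

\begin{proof}
Suppose that $I^*$ is a counterexample. Draw $B,\Omega,\Omega_0$ in $K$. By
the richness test with $Y=C\cup Q\cup I^*$ and the maximality of $m$, the
following holds with probability at least $9/10$: every ear in
$\Omega\cup I^*$ with more than one level has rank at most $10^5\Lambda$.

In this event, Lemma \ref{Nonlocal} and $(*)$ show that all ears in
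$\Omega\cup I^*$ are local. In particular $u_e(I^*)\ne0$. By Lemma
\ref{Linear}, some fundamental circuit of $B$ has $u_e\ne0$.

Given $B$ alone, designate one fundamental circuit that is nonlocal or has
$u_e\ne0$, if there is one. Designate also $|O|$ fundamental circuits on
which the functionals $\psi_O$ are linearly independent. By Lemma
\ref{World}(b), with probability $1-o(1)$, the set $\Omega_0$ contains the
first circuit and $9/10$ of the others.

So with probability at least $1/2$, Lemma \ref{Gate} applies to $D=C$ and
$\Sigma=\Omega_0$, with $|H\cap O|\ge0.9|O|-1$. Alternative (i) is excluded
by $(*)$. Condition on this event, so that we have a random ear
$I_0\subseteq\Omega$ satisfying alternative (ii).

Put $m_1:=\lfloor m/2\rfloor$. Let $T_1$ consist of $m_1$ elements of the set
given by Lemma \ref{Transfer}. In particular $\rho_K(I_0)\ge m_1$. Apply
Lemma \ref{Exposed} to the circuit $I_0$ of the matroid $K$, with any base
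element in place of $e$. It gives a $\sigma$-independent set
$O_1\subseteq I_0$ of size $m_1$.

A set containing $1/100$ of $O_1\cup T_1$ has $\rho_K$-rank at least
$m_1/200-1$. So by Lemma \ref{World}(a), we can apply Lemma \ref{Guard} to
the pair $(O_1\cup T_1,\,C\cup I_0)$, with $s=m/\tau$ and the same $\D$. Fix
the resulting outcome and set $Q_1$. Any gate in $M\del(Q\cup Q_1)$ on a set
of rank $O(\Lambda)$ now gives an efficient move, provided that every
passing ear has a lift with at least $m_1/25$ elements of $O_1\cup T_1$. We
find such a gate.

Use the circuit $D_1=S_0\cup I_0$. By Lemma \ref{Exposed}, at least $0.9m_1$
elements of $O_1$ are still pairwise split by ears in the giant of
$K'\del Q_1$. Take these as the marks, and take $\Sigma_1$ from Lemma
\ref{Transfer}, applied to $Q_1$. The set $D_1\cup\Sigma_1$ avoids $K'$, and
so has rank $O(\Lambda)$.

If $\Sigma_1$ contains a nonlocal ear, Lemma \ref{Nonlocal} gives the gate.
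Otherwise Lemma \ref{Gate} applies, since the ear $R$ has heavy level $I_0$
and so has $u_e\ne0$. Contracting an ear of $\Sigma_1$ does not change the
giant, which splits any two marks. So this time alternative (i) holds. By
Lemma \ref{Transfer}, the new set $H$ contains all but at most $|Q_1|+1$
elements of $T_1$. In both cases there is an efficient move, a contradiction.
\end{proof}

If there is no efficient move, we take an arbitrary gate on $C$ in
$M\del Q$. We call the resulting move {\em idle}, and assign it cost $2m$.
Idle moves of similar scale cannot occur close together.

\begin{lemma}\label{Idle}
A sequence of moves that begins with an idle move of scale $m$ and has total
cost at most $\Lambda/2$ cannot end in an $m'$-rich state with
$m/2\le m'\le2m$.
\end{lemma}

\begin{proof}
Suppose that it ends in such a state $(M',e')$, with random circuit $C'$. Each
outcome agrees on $E(M')-e'$ with an ear $I\subseteq K$ that passes the gate
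of the idle move. By Lemma \ref{Giant},
$\rho(I)\le m'+\Lambda/2\le\Lambda$. So $I$ is local with $u_e(I)=0$, by
Lemma \ref{Rich}. Also $u(I)\ne0$, since $I$ passes the gate.

Choose $T'\subseteq C'-e'$ of size $m'-1$, independent for $\rho_{M'}$. Apply
Lemma \ref{Guard} to $(T',C\cup I)$, with $s=m'/\tau$ and the circuits of $M$
through $e$. Fix the outcome and the set $Q'$.

Since $M'$ is a minor of $K$ with one coordinate appended, we have
$\rho_K(I)\ge m'-2>|Q'|$. So $I$ lies in the giant of $K\del Q'$. Hence in
$M\del(Q\cup Q')$ there is a gate on $C\cup I$ consisting of two elements of
$I$.

Let $v$ pass. It lies in at least two ears of $C$ within $I\cup v$, and these
omit disjoint subsets of $I$. So one of them, $y$, contains half of $T'$. If
$y$ has more than one level, then $v$ has a lift containing half of $T'$.
Otherwise another of these ears has the same levels as $I$, and $v$ has a
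lift containing $9/10$ of $O$.

By the choices of $Q$ and $Q'$, the circuits of these two kinds form a
fraction at most $2\cdot2^{-m/(2\tau\log^2k)}$ of those through $e$. The cost
is $O(\Lambda)$, so the move is efficient, a contradiction.
\end{proof}

The main theorem now follows by adding up costs.

\medskip\noindent{\bf Theorem \ref{Main}}
{\it For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
the matroid of every real matrix with at most $N\ge2$ circuits has
branch-width at most $C_\varepsilon(\log N)^{1+\varepsilon}$.}

\begin{proof}
We may assume that the branch-width is large. Take an even $k$ smaller than it
by at most $2$. Start from the giant of the minor in Lemma \ref{Sparse}, choose
any element $e$, and make this a state as in the proof of Lemma \ref{Move}.

While the order is at least $\theta_0/2$, proceed as follows. If the state is
$m$-rich with $m\ge\theta_0/\tau$, then $N\ge2^{\theta_0/\tau^2}$, and we stop.
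Otherwise make an efficient move if there is one, and an idle move if there is
not. By Lemma \ref{Poor}, one of these is available.

Suppose that the order falls below $\theta_0/2$. Group the idle moves by scale
into the ranges $[2^i,2^{i+1})$. By Lemma \ref{Idle}, the starts of consecutive
moves in range $i$ are separated by a total cost of at least $2^{i-1}\log^2k$.
So the moves in one range cost $O(\theta_0/\log^2k+\theta_0/\tau)$ altogether.
There are $O(\log k)$ ranges, and so all idle moves cost $o(\theta_0)$.

The efficient moves therefore cost at least $\theta_0/3$. The last state has
$\gamma\ge1$, and so $N\ge2^{\theta_0/3\tau^3}$.

In both cases $\log N\ge k^{1-4\eta}$ for large $k$. Choosing $\eta$ small
proves the theorem.
\end{proof}

\section{Nonconvex integer minimization}

We first show that the exponent in Theorem \ref{Main} is sharp, even for
Graver bases of totally unimodular matrices.

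\begin{example}{\bf Directed graphs.}
Let $A$ be the incidence matrix of an orientation of a cubic expander with $n$
edges. The elements of $\G(A)$ are the signed cycles, so $|\G(A)|\le2^{n+1}$.
Every branch decomposition has a bipartition $(X,E-X)$ with at least $n/3$
edges on each side. Its connectivity is the number of vertices shared by the
two sides, plus one, minus the total number of components of the two subgraphs.

Assume, as we may, that the expander is $3$-connected. Then each of these
components contains at least three shared vertices, so the connectivity is at
least a third of the number of shared vertices. By expansion this is
$\Omega(n)$. Thus the branch-width is $\Omega(\log|\G(A)|)$.
\end{example}

The algorithm is dynamic programming on a branch decomposition, as introduced
for integer programming by Cunningham and Geelen \cite{CG}.

\medskip\noindent{\bf Theorem \ref{Algorithm}}
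{\it For every fixed $\varepsilon>0$, problem (\ref{IP}) with
$f(x)=\sum_if_i(x_i)+g(Wx)$, presented as in Section 1, can be solved, and its
feasible points counted, in time $(2+nU\Delta)^{O(d+(\log N)^{1+\varepsilon})}$
times a polynomial in the length of the data and of the oracle values.}

\begin{proof}
Translate so that $l=0$. If the branch-width is $w$, the algorithm of \cite{OS}
finds a decomposition of width $O(w+1)$ in time $2^{O(w)}$ times a polynomial.
Root the decomposition.

At a node with leaf set $X$, consider the pairs $(A_Xx_X,W_Xx_X)$ such that
$x_X$ is integer and within its bounds, and $b-A_Xx_X$ lies in the real span of
the other columns. The first entry lies in an affine space of dimension
$\lambda(X)$. It is therefore determined by $\lambda(X)$ of its coordinates,
each an integer of absolute value at most $nU\Delta$. So there are at most
$(2nU\Delta+1)^{\lambda(X)+d}$ pairs.

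For each pair, store the number of vectors $x_X$ that attain it, and one that
minimizes $\sum_{i\in X}f_i(x_i)$. The restrictions of such a vector to the
children satisfy their span conditions. So each table is obtained by combining
all pairs of entries from the children and discarding those that violate the
condition. At the root the condition is $Ax=b$. Add $g$ to each stored value and
take the least, and sum the stored counts. Theorem \ref{Main} bounds $w$ and
gives the running time.
\end{proof}

The algorithm never reads $\G(A)$. Its running time depends on $\G(A)$ only
through the number of circuits. By Proposition \ref{Hard}, under the Exponential
Time Hypothesis the exponent $(\log N)^{1+\varepsilon}$ cannot be replaced by
$o(\log N/\log\log N)$, even when $d=0$, $\Delta=1$, and the Graver basis is
given.

\end{document}
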